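# MINIMAX-REGRET ACTIVE INFERENCE: HOW CLOSE A MISSPECIFIED PROXY GETS TO THE ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual-robust active statistical inference (RASI) chooses label-query probabilities to minimize a worst-case variance criterion over an $L_2$ ball of residual risks. We ask how close a policy can stay, over the same ball, to the oracle that knows the residual risk. For nonatomic covariates and inactive propensity bounds, we solve this problem exactly for excess variance (regret) and, when the ball excludes zero, for label efficiency. The optimal policies are explicit up to two scalars. For linear targets with a known covariate law, we show that no sequential labeling rule, with any estimator, is asymptotically better in the worst case. We then determine how far RASI can be from optimal. Measure regret as a fraction of RASI's optimal criterion value, and let $\varepsilon$ be the minimax regret. RASI has regret $O(\varepsilon^{5/6})$ at the true radius and $O(\varepsilon^{6/7})$ at its best radius. A mean-estimation example attains both exponents, the second even when the radius is chosen with knowledge of the true residual risk.

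## 1 INTRODUCTION

Active statistical inference spends a labeling budget where the errors of a predictive model matter most for the estimand (Zrnic & Candès, 2024). The ideal query probability depends on a target loading $\Lambda$ and on the model's conditional squared error $v$, called the residual risk. In practice $v$ is replaced by a proxy $\hat v$, and a poor proxy can make the variance very large.

Existing safeguards control the variance itself. Li et al. (2025) minimize a worst-case criterion along a path to uniform sampling. RASI (Anonymous, 2027) minimizes one over all policies, with $v$ ranging over an $L_2$ ball around $\hat v$, and tends to sampling proportional to $\Lambda^{2/3}$ as the ball grows.

A worst-case variance criterion, however, is governed by the residual risk under which even the oracle does worst. It does not isolate the loss caused by the proxy. This leaves a question open: *if the proxy is accurate to within $\delta$, how much of the oracle's performance can be guaranteed, and does RASI guarantee it?*

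The answer rests on a different least favorable case. Against RASI's criterion, the adversary raises the residual risk everywhere. Against the oracle, it makes the predictor perfect on a hidden subset of the points where the proxy is small, and concentrates the error on the rest. Responding to this takes two parameters: one for the protection given to those points, and one for the adjustment made elsewhere. RASI's radius ties the two together.

We make three contributions, all for nonatomic covariates and inactive propensity bounds. First, we find the unique minimax-regret policy and, for balls that exclude zero, the unique maximin-efficiency policy (Theorem 3.1). Second, for linear targets with a known covariate law, we prove that their guarantees are asymptotically optimal among all sequential procedures (Theorem 4.1). Third, we bound RASI's regret by powers of the minimax regret and show that the exponents are sharp (Theorem 5.1 and Proposition 5.2). Appendix A contains the proofs, and Appendix B discusses related work.

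## 2 REGRET GEOMETRY

We observe $n$ i.i.d. covariates with law $P_X$ and query each label with probability $\pi(X_i)$. For a fixed predictor $f$, let $v_f(x)=\mathbb E[\{Y-f(X)\}^2\mid X=x]$. For the outcome-affine targets of Anonymous (2027), the active estimator has asymptotic variance

$$V(\pi)=V_{\rm full}-\mathbb E(\Lambda v_f)+\mathcal R(\pi;v_f),\qquad \mathcal R(\pi;v)=\mathbb E(\Lambda v/\pi).$$

Only the last term depends on the policy.

**Standing assumptions.** The law $P_X$ is nonatomic. The functions $\Lambda>0$ and $\hat v\ge0$ are known and belong to $L_2(P_X)$. For $\delta>0$, the ambiguity set is

$$\mathcal V_\delta=\{v\ge0:\|v-\hat v\|_2\le\delta\}.$$

As in Proposition 3.1 of Anonymous (2027), we treat the propensity bounds as inactive, so a policy is any $\pi>0$ with $\mathbb E\pi=\gamma$. For bounded $\Lambda$ and $\hat v$ and small enough $\gamma$, the results are unchanged if policies and oracle are capped at one (Appendix A.7).

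**Comparison with the oracle.** By Cauchy–Schwarz, the oracle value is

$$\mathcal R^*(v)=\inf_\pi\mathcal R(\pi;v)=(\mathbb E\sqrt{\Lambda v})^2/\gamma .$$

Define

$$\mathrm{Reg}(\pi)=\sup_{v\in\mathcal V_\delta}\{\mathcal R(\pi;v)-\mathcal R^*(v)\},\qquad \mathrm{Eff}(\pi)=\inf_{v\in\mathcal V_\delta}\frac{\mathcal R^*(v)}{\mathcal R(\pi;v)},$$

and let $\mathrm{Reg}^*=\inf_\pi \mathrm{Reg}(\pi)$ and $\mathrm{Eff}^*=\sup_\pi\mathrm{Eff}(\pi)$. Regret is exactly the worst-case excess asymptotic variance, since the other terms of $V$ cancel. Efficiency $0.9$ means that the policy is never worse than an oracle with 90% of its budget. We consider efficiency only for $\delta<\|\hat v\|_2$, which excludes $v=0$.

**Absorbing the loading.** Put

$$d\mu=\Lambda^{2/3}dP_X,\qquad \hat v=\Lambda^{1/3}\sigma^2,\qquad v=\Lambda^{1/3}y^2,$$

with $\sigma,y\ge0$. From now on, $\int$ and $\|\cdot\|_\mu$ denote the integral and the $L_2$ norm for the finite measure $\mu$. Then $v\in\mathcal V_\delta$ if and only if $\|y^2-\sigma^2\|_\mu\le\delta$, in which case we call $y$ *admissible*.

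Every policy has the form $\pi[w]=\gamma\Lambda^{2/3}w/\int w$ for a positive integrable *score* $w$, and

$$\gamma\mathcal R(\pi[w];v)=\int w\int\frac{y^2}{w},\qquad \gamma\mathcal R^*(v)=\Big(\int y\Big)^2. \tag{1}$$

The plug-in rule corresponds to $w=\sigma$, and the $\Lambda^{2/3}$ fallback to constant $w$.

**The RASI path.** RASI's policy $\pi_\delta$ minimizes $Q_\delta(\pi)=\sup_{v\in\mathcal V_\delta}\mathcal R(\pi;v)$. Write $Q^*_\delta$ for the minimum.

**Lemma 2.1 (RASI scores).** *For $t>0$, let $w_t>\sigma$ solve*

$$w_t(w_t^2-\sigma^2)=t^3. \tag{2}$$

*The map $t\mapsto\|w_t^2-\sigma^2\|_\mu$ is an increasing bijection of $(0,\infty)$. At the $t$ where it equals $\delta$, we have $\pi_\delta=\pi[w_t]$ and $\gamma Q_\delta^*=W^2$, where $W=\int w_t$.*

## 3 MINIMAX-REGRET ACTIVE SAMPLING

**A two-parameter family.** Fix $s>0$ and $0<\rho\le\sqrt3$. Define a score $r$ by

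$$
\begin{aligned}
r&=\frac{\rho s^3}{3s^2-2\sigma^2} &&\text{if }\ \sigma^2\le\tfrac{3-\rho}{2}s^2,\\
r(r^2-\sigma^2)&=\tfrac{\rho-1}{2}s^3,\quad r>s, &&\text{otherwise.}
\end{aligned} \tag{3}
$$

In the first case $\rho s/3\le r\le s$. Set $z=\max(r,s)$ and $p=(r/z)^2$. At each covariate value, let $Z$ equal $z$ with probability $p$ and zero otherwise, so that $\mathbb E_ZZ^2=r^2$. Define three functions of $(s,\rho)$:

$$A=\int r,\qquad B=\int\mathbb E_ZZ=\int\frac{r^2}{z},\qquad D=\int\mathbb E_Z(Z^2-\sigma^2)^2. \tag{4}$$

**Theorem 3.1 (Exact optimal policies).** *Under the standing assumptions, the following hold.*

*(a) The equations $D=\delta^2$ and $\rho=A/B$ have a solution with $1\le\rho\le\sqrt3$. For any such solution, $\pi[r]$ is the unique minimizer of $\mathrm{Reg}$, and*

$$\mathrm{Reg}^*=(A^2-B^2)/\gamma .$$

*Moreover, every nonnegative $v\in L_2(P_X)$, inside or outside the ball, satisfies*

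$$\mathcal R(\pi[r];v)-\mathcal R^*(v)\le\mathrm{Reg}^*+\frac{B}{\gamma s^3}\big(\|v-\hat v\|_2^2-\delta^2\big). \tag{5}$$

*(b) If $\delta<\|\hat v\|_2$, the equations $D=\delta^2$ and $\rho=B/A$ have a solution with $0<\rho\le1$. For any such solution, $\pi[r]$ is the unique maximizer of $\mathrm{Eff}$, and $\mathrm{Eff}^*=\rho^2$.*

Uniqueness is up to null sets. The variable $Z$ describes the least favorable case: below the threshold in (3), the residual risk is either $0$ or $s^2\Lambda^{1/3}$.

**Relation to RASI.** Above the threshold, the minimax-regret score solves RASI's cubic (2) with $t^3=(\rho-1)s^3/2$. Where the proxy vanishes, that cubic would give the score $t$, whereas (3) gives $\rho s/3$. The latter is much larger when $\rho$ is near one. The optimal policy can therefore protect small-proxy regions while leaving the rest of the allocation almost unchanged.

**How accurate the proxy must be.** For small $\delta$, the regret is set by the lower tail of $\sigma^2=\hat v/\Lambda^{1/3}$.

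**Corollary 3.2 (Small-radius rates).** *Fix $P_X,\Lambda,\gamma$ and $\hat v\not\equiv0$, and let $\delta\to0$. If $\sigma$ is bounded away from zero, then $\mathrm{Reg}^*\asymp\delta^2$. If $\mu(\sigma\le h)\asymp h^{2\alpha}$ as $h\to0$ for some $\alpha\ge0$, then*

$$\mathrm{Reg}^*\asymp\delta^{(1+2\alpha)/(2+\alpha)}.$$

In particular, a nonzero proxy that vanishes on a set of positive probability forces regret of order $\sqrt\delta$.

## 4 BEYOND FIXED POLICIES

One might hope to beat Theorem 3.1 by refitting the proxy as labels arrive, by correlating the queries, or by changing the estimator. For linear targets, none of these improves the limiting worst case.

**Sequential procedures.** Let $\theta=\mathbb E\{a(X)Y\}$, where $a^2=\Lambda$, $\mathbb E|af|<\infty$, and both $a$ and $P_X$ are known. This includes means and linear-regression coefficients. Let $\mathcal P_\delta$ contain all laws of $(X,Y)$ with real $Y$, marginal $P_X$, and $v_f\in\mathcal V_\delta$.

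A *procedure* sees $X_1,\dots,X_n$ and queries labels one at a time. Each choice, and the decision to stop, may depend on all covariates, earlier labels, and independent randomness. It uses at most $\gamma n$ labels in expectation under each law in $\mathcal P_\delta$, including any pilot labels. It returns an arbitrary, possibly biased, estimate $\hat\theta$.

**Theorem 4.1 (Optimality among all procedures).** *Under the standing assumptions, with infima taken over all procedures,*

$$\liminf_{n\to\infty}\ \inf\ \sup_{P\in\mathcal P_\delta}\big\{n\,\mathbb E_P(\hat\theta-\theta)^2-\mathcal R^*(v_f)\big\}\ge\mathrm{Reg}^*.$$

*If $\delta<\|\hat v\|_2$, then also*

$$\liminf_{n\to\infty}\ \inf\ \sup_{P\in\mathcal P_\delta}\frac{n\,\mathbb E_P(\hat\theta-\theta)^2}{\mathcal R^*(v_f)}\ge\frac1{\mathrm{Eff}^*}.$$

*Each bound holds with equality whenever the corresponding policy of Theorem 3.1 is at most one.*

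The least favorable laws depend on $n$ and vary on a fine partition of the covariate space. Additional structure, such as smoothness of $v_f$, can still make learning useful.

## 5 HOW FAR RASI IS FROM OPTIMAL

To remove units, put

$$\mathrm{reg}(\pi)=\mathrm{Reg}(\pi)/Q^*_\delta,\qquad \varepsilon=\mathrm{Reg}^*/Q_\delta^*.$$

Regret is always evaluated over $\mathcal V_\delta$, even when RASI is run at another radius $\delta'$.

**Theorem 5.1 (Regret of RASI).** *There is an absolute constant $C$ such that, for every instance satisfying the standing assumptions,*

$$\mathrm{reg}(\pi_\delta)\le C\varepsilon^{5/6},\qquad \inf_{\delta'>0}\mathrm{reg}(\pi_{\delta'})\le C\varepsilon^{6/7}.$$

*With $s$ from Theorem 3.1(a), the policy proportional to $\max\{\sqrt{\Lambda\hat v},\,\tfrac s2\Lambda^{2/3}\}$ has $\mathrm{reg}\le C\varepsilon$.*

**A separating example.** Take mean estimation, so $\Lambda\equiv1$, with $X$ uniform on $[0,1]$. For $0<\lambda\le1/2$, divide the interval into three regions:

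| Region | Probability | Proxy $\hat v$ | True risk $v^\circ$ |
|---|---|---|---|
| 0 | $\lambda$ | 0 | 1 |
| 1 | $(1-\lambda)/2$ | 1 | 1 |
| 2 | $(1-\lambda)/2$ | 4 | 4 |

The proxy is correct except on a small region where it is overconfident. Set $\delta=\sqrt\lambda$, so that $v^\circ\in\mathcal V_\delta$.

**Proposition 5.2 (Both exponents are sharp).** *In this example $\gamma Q^*_\delta\asymp1$, $\gamma\mathrm{Reg}^*\le6\lambda$, and $\varepsilon\asymp\lambda$. For an absolute constant $c>0$, the excess $\gamma\{\mathcal R(\pi;v^\circ)-\mathcal R^*(v^\circ)\}$ is at least*

- *$c\lambda^{5/6}$ for RASI at radius $\delta$;*
- *$c\lambda^{6/7}$ for RASI at every radius $\delta'>0$;*
- *$c\lambda^{2/3}$ for every arithmetic mixture of the plug-in and uniform policies.*

The same $v^\circ$ defeats every radius. Hence no rule for selecting the radius, whether from a pilot or in hindsight, keeps RASI within a constant factor of the minimax regret.

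**Cost in RASI's criterion.** Since $\mathcal R^*(v)\le Q_\delta^*$ on the ball, the minimax-regret policy satisfies $Q_\delta(\pi[r])\le(1+\varepsilon)Q_\delta^*$. In the example, it thus reduces regret by an unbounded factor while being asymptotically optimal for RASI's own criterion. The unbounded gain is in excess variance: Theorem 5.1 also shows that RASI's relative regret tends to zero whenever $\varepsilon$ does.

## REFERENCES

Anonymous (2027). Robust active statistical inference: Separate geometry from uncertainty. Submission to ICLR 2027.

T. B. Armstrong (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv preprint.

P. M. Aronow and P. Lopatto (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

A. Aznag, R. Cummings, and A. N. Elmachtoub (2026). A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.

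S. Balakrishnan, E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv preprint.

J. Dai, P. Gradu, and C. Harshaw (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.

H. Dette (1997). Designing experiments with respect to "standardized" optimality criteria. *Journal of the Royal Statistical Society B*, 59.

A. Dvoretzky, A. Wald, and J. Wolfowitz (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1.

R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

W. Kulpa (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104.

P. Li, T. Zrnic, and E. J. Candès (2025). Robust sampling for active statistical inference. *NeurIPS*.

V. L. Ma and E. J. Candès (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.

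J. M. Robins and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

L. J. Savage (1951). The theory of statistical decision. *Journal of the American Statistical Association*, 46.

H. Scarf (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*.

D. P. Wiens (2000). Bias constrained minimax robust designs for misspecified regression models. In *Advances in Stochastic Simulation Methods*.

J. Zhao (2023). Adaptive Neyman allocation. arXiv:2309.08808.

T. Zrnic and E. J. Candès (2024). Active statistical inference. *ICML*.

## A PROOFS

### A.1 THE RASI PATH

*Proof of Lemma 2.1.* Equation (2) gives

$$w_t\ge\max(\sigma,t),\qquad w_t-\sigma=\frac{t^3}{w_t(w_t+\sigma)}\le\frac{t^3}{w_t^2}\le t. \tag{6}$$

The function $w_t^2-\sigma^2=t^3/w_t$ is continuous and strictly increasing in $t$, and lies between $t^3/(\sigma+t)$ and $t^2$. Bounded and monotone convergence give the bijection.

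Now let $w=w_t$ with $t^3\|1/w\|_\mu=\delta$. For admissible $y$, Cauchy–Schwarz yields

$$\int\frac{y^2}{w}\le\int\frac{\sigma^2}{w}+\delta\Big\|\frac1w\Big\|_\mu=\int\Big(\frac{\sigma^2}{w}+\frac{t^3}{w^2}\Big)=W.$$

Thus $\gamma Q_\delta(\pi[w])\le W^2$. Conversely, $y=w$ is admissible. At this $y$, every policy has $\gamma\mathcal R\ge W^2$, with equality only for $\pi[w]$. □

Because $\mathcal R^*(v)\le Q^*_\delta$ on the ball, every admissible $y$ satisfies $\int y\le W$.

### A.2 EXISTENCE OF THE TWO PARAMETERS

**Basic bounds.** Definition (3) is equivalent to

$$\sigma^2=\begin{cases}\tfrac32s^2-\rho s^3/(2r),& r\le s,\\ r^2-(\rho-1)s^3/(2r),& r\ge s.\end{cases}$$

The right side is continuous and strictly increasing in $r$. It vanishes at $r=\rho s/3$ and tends to infinity. Hence $r$ is well defined and continuous in $(s,\rho)$, and

$$\rho/3\le r/z\le1,\qquad z\le\sigma+s. \tag{7}$$

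By dominated convergence, $A,B,D$ are continuous. Also $\rho A/3\le B\le A$.

In both cases of (3), $|Z^2-\sigma^2|\le3s^2/2$. On the set $L=\{\sigma\le s/2\}$, we have $z=s$ and $p\ge\rho^2/9$. Therefore

$$\frac{\rho^2s^4}{16}\,\mu(L)\le D\le\frac94s^4\int1. \tag{8}$$

For each $\rho_0>0$, we can thus choose $s_0<s_1$ so that $D<\delta^2$ at $s=s_0$ and $D>\delta^2$ at $s=s_1$, for all $\rho\in[\rho_0,\sqrt3]$. Whenever $D=\delta^2$, Jensen's inequality shows that $r$ is admissible, so $A\le W$.

We use the Poincaré–Miranda theorem (Kulpa, 1997). Two continuous functions on a rectangle have a common zero if one has opposite weak signs on the left and right sides, and the other has opposite weak signs on the top and bottom.

**Part (a).** The function $A-\rho B$ is nonnegative at $\rho=1$. It is nonpositive at $\rho=\sqrt3$, since $B\ge\rho A/3$. Apply the theorem to $D-\delta^2$ and $A-\rho B$ on $[s_0,s_1]\times[1,\sqrt3]$.

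**Part (b).** Since $\int\sigma^4=\|\hat v\|_2^2>\delta^2$, there is $K$ such that $\sigma_K=\min(\sigma,K)$ has $\int\sigma_K^4>\delta^2$. For all $y\ge0$,

$$(y^2-\sigma^2)^2\ge\sigma_K^4-2K^3y.$$

Indeed, the right side is nonpositive if $y\ge\sigma_K$. Otherwise the left side is at least $(\sigma_K^2-y^2)^2\ge\sigma_K^4-2\sigma_K^2y^2$. Taking $y=Z$ shows that $D=\delta^2$ implies

$$B\ge b:=\frac{\int\sigma_K^4-\delta^2}{2K^3}>0.$$

Choose $0<\rho_0<\min(1,b/W)$. On the side $\rho=\rho_0$ of $[s_0,s_1]\times[\rho_0,1]$, the compact set where $\rho A-B\ge0$ then contains no zero of $D-\delta^2$. So for large $M$, the function

$$\rho A-B-M(1-\rho)|D-\delta^2|$$

is nonpositive on that side. It is nonnegative at $\rho=1$. A common zero with $D-\delta^2$ solves the required equations.

### A.3 OPTIMALITY

*Proof of Theorem 3.1.* Existence was shown above. Fix a solution in either part.

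**A pointwise inequality.** For $y\ge0$, let

$$\Phi(y)=\frac{\rho y^2}{r}-2y-\frac{(y^2-\sigma^2)^2}{s^3}.$$

If $r\le s$, then $\rho s^3/r+2\sigma^2=3s^2$, and so

$$s^3\Phi(y)=-\sigma^4-y(y-s)^2(y+2s).$$

This is maximized at both $y=0$ and $y=s$. If $r>s$, then $\rho s^3/r+2\sigma^2=2r^2+s^3/r$, and so

$$s^3\Phi(y)=s^3\Phi(r)-(y-r)^2\{(y+r)^2-s^3/r\}.$$

This is maximized at $y=r$, because $r^2>s^3/r$. In both cases $\Phi(y)\le\mathbb E_Z\Phi(Z)$. Integrating and using $D=\delta^2$ gives

$$\rho\int\frac{y^2}r-2\int y\le\rho A-2B+\frac{\|y^2-\sigma^2\|_\mu^2-\delta^2}{s^3}. \tag{9}$$

**The guarantees.** In part (a), $A=\rho B$. Since $(\int y)^2\ge2B\int y-B^2$, inequality (9) gives

$$
\begin{aligned}
A\int\frac{y^2}{r}-\Big(\int y\Big)^2&\le B\Big(\rho\int\frac{y^2}r-2\int y\Big)+B^2\\
&\le A^2-B^2+\frac B{s^3}\big(\|y^2-\sigma^2\|_\mu^2-\delta^2\big).
\end{aligned}
$$

By (1), this is (5) with $(A^2-B^2)/\gamma$ in place of $\mathrm{Reg}^*$.

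In part (b), $B=\rho A$. For admissible $y$, (9) gives

$$\rho\int\frac{y^2}{r}\le2\int y-B\le\frac{(\int y)^2}{B}.$$

Multiplying by $A/\rho$ shows that $\mathrm{Eff}(\pi[r])\ge\rho^2$.

**The matching bounds.** Let $w$ be any score. If $\int r^2/w=\infty$, the admissible choice $y=r$ gives infinite regret and zero efficiency. Otherwise $z^2/w$ is integrable, by (7).

We use the purification theorem of Dvoretzky et al. (1951). For a finite nonatomic measure, a measurable $p$ with values in $[0,1]$, and finitely many integrable $h_j$, there is a set $S$ with $\int_Sh_j=\int p\,h_j$ for every $j$. Apply it to $z$, $z^2/w$, and $z^4-2z^2\sigma^2$. Then $y=z\mathbf 1_S$ satisfies

$$\|y^2-\sigma^2\|_\mu^2=D=\delta^2,\qquad \int y=B,\qquad \int w\int\frac{y^2}{w}=\int w\int\frac{r^2}{w}\ge A^2.$$

Hence $\gamma\mathrm{Reg}(\pi[w])\ge A^2-B^2$ in part (a), and $\mathrm{Eff}(\pi[w])\le B^2/A^2=\rho^2$ in part (b). The Cauchy–Schwarz step is strict unless $w$ is proportional to $r$, which proves uniqueness. □

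### A.4 SEQUENTIAL PROCEDURES

*Proof of Theorem 4.1.* For a policy $\pi\le1$, draw independent queries $\xi_i\sim\mathrm{Bernoulli}\{\pi(X_i)\}$ and set

$$\hat\theta=\mathbb E(af)+\frac1n\sum_i\frac{\xi_i}{\pi(X_i)}a(X_i)\{Y_i-f(X_i)\}.$$

This estimator is unbiased, with variance at most $\mathcal R(\pi;v_f)/n$. The equality claims therefore follow from the lower bounds and Theorem 3.1.

For the lower bounds, fix $(s,\rho)$ from either part of that theorem and let $0<\eta<1$. With $U$ uniform on $[0,1]$ and independent of $X$, define

$$\tilde v(x,u)=\Lambda^{1/3}\{(1-\eta)z^2\mathbf 1(u\le p)+\eta\sigma^2\},\qquad m(x)=\mathbb E\,\tilde v(x,U)>0,$$

where the functions on the right are evaluated at $x$. Then $\mathbb E\{\tilde v(X,U)-\hat v(X)\}^2=(1-\eta)^2\delta^2$. By (7), $\tilde v\le Mm$ with $M=9/\rho^2$. Dominated convergence gives

$$A_\eta:=\mathbb E\sqrt{\Lambda m}\to A,\qquad B_\eta:=\mathbb E\sqrt{\Lambda\tilde v}\to B\qquad(\eta\to0).$$

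**Step 1: a family in which every query carries little information.** Let $T=n^{-1/4}$, with $n$ large enough that $MT^2<1$. For $|\tau|\le T$, define $\bar P_\tau$ by drawing a fresh $U$ for each observation and setting

$$Y=f(X)+\operatorname{sign}\{a(X)\}\sqrt{\tilde v(X,U)}\,\zeta. \tag{10}$$

Here $\zeta\in\{-1,1\}$ has conditional mean $\tau g$, with $g=\sqrt{\tilde v/m}$. The residual risk is $m$, so $\bar P_\tau\in\mathcal P_\delta$ by Jensen's inequality. The target is $\mathbb E(af)+\tau A_\eta$.

Fix a procedure. The likelihood of its transcript relative to $\tau=0$ is the product of $1+\tau g_i\zeta_i$ over queried units, a positive polynomial in $\tau$. Given the past, each new label follows its conditional law given its covariate. The derivative of the log-likelihood is therefore a sum of martingale differences. Each query contributes conditional variance

$$\mathbb E\Big[\frac{g^2}{1-\tau^2g^2}\,\Big|\,X\Big]\le\frac1{1-MT^2},$$

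because $\mathbb E(g^2\mid X)=1$. The Fisher information is thus at most $\gamma n/(1-MT^2)$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error for $\tau$ below by the reciprocal of the sum of the mean Fisher information and the prior's information. It applies to an absolutely continuous prior density vanishing at $\pm T$. The squared-cosine prior on $[-T,T]$ has information less than $10/T^2$. Under this prior, the Bayes risk for the target is at least

$$b_n:=\frac{A_\eta^2}{\gamma n/(1-MT^2)+10/T^2},\qquad\text{and}\qquad nb_n\to A_\eta^2/\gamma. \tag{11}$$

**Step 2: an indistinguishable family with a better oracle.** Keep $n$ fixed. Partition the covariate space into $K$ cells $C_k$ of equal probability. Draw independent uniforms $\mathbf U=(U_1,\dots,U_K)$, and put $v_{\mathbf U}(x)=\tilde v(x,U_k)$ on $C_k$. Define $P_{\mathbf U,\tau}$ by (10), with $U=U_k$ on $C_k$. Its residual risk is $v_{\mathbf U}$, and its target is $\mathbb E(af)+\tau\,\mathbb E_X(|a|v_{\mathbf U}/\sqrt m)$.

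As $K\to\infty$, in probability,

$$\|v_{\mathbf U}-\hat v\|_2^2\to(1-\eta)^2\delta^2,\qquad \mathbb E_X\sqrt{\Lambda v_{\mathbf U}}\to B_\eta,\qquad \mathbb E_X\frac{|a|v_{\mathbf U}}{\sqrt m}\to A_\eta. \tag{12}$$

Indeed, each quantity has the stated mean and is a sum of independent integrals over cells. Each integrand has an integrable envelope $H(x)$. The variance is therefore at most $\mathbb EH\cdot\max_k\mathbb E(H\mathbf 1_{C_k})$, which tends to zero.

All targets in both families lie in $\mathbb E(af)+[-TMA_\eta,TMA_\eta]$. Clipping $\hat\theta$ to this interval cannot increase its error, so we may assume the loss is bounded.

With probability at least $1-n^2/K$, the $n$ covariates fall in distinct cells. On that event, the labels averaged over $\mathbf U$ have the same conditional law as under $\bar P_\tau$. Together with the last limit in (12), this shows that the risk under $P_{\mathbf U,\tau}$, averaged over $(\mathbf U,\tau)$, is at least $b_n-o(1)$ as $K\to\infty$.

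Fix $\iota>0$. By (12), the event that $v_{\mathbf U}\in\mathcal V_\delta$ and $\gamma\mathcal R^*(v_{\mathbf U})\le B_\eta^2+\iota$ has probability tending to one. Conditioning on it changes the average risk by $o(1)$. Hence some $P\in\mathcal P_\delta$ satisfies both

$$n\,\mathbb E_P(\hat\theta-\theta)^2\ge nb_n-\iota\qquad\text{and}\qquad \gamma\mathcal R^*(v_f)\le B_\eta^2+\iota.$$

These bounds do not depend on the procedure. Let $\iota\to0$, then $n\to\infty$, then $\eta\to0$. The solution in Theorem 3.1(a) gives the regret bound $(A^2-B^2)/\gamma$. The solution in part (b) gives the ratio bound $A^2/B^2$. □

### A.5 UPPER BOUNDS FOR RASI AND SMALL-RADIUS RATES

Use the solution in Theorem 3.1(a), and put $\kappa=\delta^2/s^3$ and $\omega=\kappa/A$. The letters $c,C$ denote absolute positive constants.

**Preliminary estimates.** Since $\rho\ge1$, definition (3) and (7) give $\max(\sigma,s)\le z\le3r$. Together with (8), this yields

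$$\int\sigma\le3A,\qquad s\int1\le3A,\qquad \mu(L)\le16\delta^2/s^4. \tag{13}$$

At $v=\hat v$, the left side of (5) is nonnegative. Hence

$$\gamma\mathrm{Reg}^*\ge B\kappa\ge A\kappa/2. \tag{14}$$

Since $\gamma\mathrm{Reg}^*\le A^2$, it follows that $\omega\le2$.

Pointwise, $|y-\sigma|\le s+(y-\sigma)^4/s^3\le s+(y^2-\sigma^2)^2/s^3$. Every admissible $y$ therefore has $\int y\le6A+\kappa\le8A$. RASI's score at radius $\delta$ is admissible, so

$$A\le W\le8A,\qquad \omega\le128\,\varepsilon. \tag{15}$$

It thus suffices to bound $\gamma\mathrm{Reg}$ by $CA^2$ times the required power of $\omega$.

For every score $w$,

$$\int w\int\frac{y^2}w-\Big(\int y\Big)^2\le\int w\int\frac{(y-w)^2}{w}, \tag{16}$$

because the two sides differ by $(\int w-\int y)^2$.

*Proof of Theorem 5.1.* We treat the three policies in turn.

**The floored policy.** For $w=\max(\sigma,h)$, we have $(y-w)^2/w\le(y^2-w^2)^2/h^3$. The triangle inequality and (16) give

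$$\gamma\mathrm{Reg}(\pi[w])\le\frac{\int w}{h^3}\Big\{\delta+h^2\mu(\sigma<h)^{1/2}\Big\}^2. \tag{17}$$

At $h=s/2$, we have $\int w\le3A$, and (13) bounds the braces by $2\delta$. The result is at most $96A^2\omega$.

**RASI at the true radius.** For any $t>0$, write $q=t/s$. By (6), $(y-\sigma)^2/w_t$ is at most $|y^2-\sigma^2|/t$ on $L$, and at most $8(y^2-\sigma^2)^2/s^3$ outside $L$. For admissible $y$, Cauchy–Schwarz and (13) then give

$$\int\frac{(y-\sigma)^2}{w_t}\le\frac{\delta\,\mu(L)^{1/2}}{t}+8\kappa\le\kappa\Big(\frac4q+8\Big). \tag{18}$$

Now let $t$ correspond to radius $\delta$. Then $w_t$ is itself admissible. Apply (18) to both $y$ and $w_t$, and use $(y-w_t)^2\le2(y-\sigma)^2+2(w_t-\sigma)^2$ in (16). This gives

$$\gamma\mathrm{Reg}(\pi_\delta)\le4W\kappa(4/q+8).$$

To bound $q$ from below, observe that

$$\delta^2=t^6\int w_t^{-2}\le t^4\mu(L)+\frac{8t^6}{s^3}\int\sigma.$$

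Dividing by $\delta^2$ and using (13) gives $1\le16q^4+24q^6/\omega$. Since $\omega\le2$, we obtain $q\ge c\,\omega^{1/6}$. Therefore $\gamma\mathrm{Reg}(\pi_\delta)\le CA^2\omega^{5/6}$.

**RASI at the best radius.** For arbitrary $t$, (6) gives $(w_t-\sigma)^2/w_t\le t^6/w_t^5$. This is at most $t$ on $L$, and at most $64q^6\sigma$ elsewhere. By (13),

$$\int\frac{(w_t-\sigma)^2}{w_t}\le16\kappa q+192Aq^6,\qquad \int w_t\le3A(1+q).$$

Combining these bounds with (16) and (18),

$$\gamma\mathrm{Reg}(\pi[w_t])\le CA^2(1+q)\{\omega(1+q+1/q)+q^6\}.$$

Choosing $q=\omega^{1/7}$ gives $CA^2\omega^{6/7}$. By Lemma 2.1, this policy is RASI at some radius. □

*Proof of Corollary 3.2.* For the upper bounds, use (17). In the first case, fix $h$ below the essential infimum of $\sigma$. In the second, take $h=\delta^{1/(2+\alpha)}$.

For the lower bounds, (13) and (14) give

$$\gamma\mathrm{Reg}^*\ge\frac{\delta^2}{6s^3}\int\sigma,\qquad s^4\mu(\sigma\le s/2)\le16\delta^2.$$

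The second inequality keeps $s$ bounded as $\delta\to0$, which settles the first case. Under the tail condition, it forces $s\to0$ and then $s=O(\delta^{1/(2+\alpha)})$. □

### A.6 THE SEPARATING EXAMPLE

*Proof of Proposition 5.2.* Here $\mu=P_X$, and $\sigma=0,1,2$ on the three regions. Inequality (17) with $h=1$ gives $\gamma\mathrm{Reg}^*\le\frac32(2\sqrt\lambda)^2=6\lambda$. Every admissible $y$ has $\int|y-\sigma|\le\sqrt\delta$, so $3/4\le W\le5/2$. Hence $\gamma Q_\delta^*\asymp1$ and $\varepsilon\le C\lambda$.

Let a score take values $u_0,u_1,u_2$ on the regions, whose masses are $\mu_0=\lambda$ and $\mu_1=\mu_2\ge1/4$. At $v^\circ$ we have $(y_0,y_1,y_2)=(1,1,2)$. By (1) and Lagrange's identity, the excess in the proposition is

$$\mathcal E=\sum_{i<j}\mu_i\mu_j\frac{(y_iu_j-y_ju_i)^2}{u_iu_j}\ge\frac\lambda4\,\frac{(u_1-u_0)^2}{u_0u_1}+\frac1{16}\,\frac{(2u_1-u_2)^2}{u_1u_2}. \tag{19}$$

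**Every RASI radius.** For the score $w_t$, we have $u_0=t$ and $u_2\ge u_1\ge1$. By (6), $u_2-2\le u_1-1$. Consequently $2u_1-u_2\ge u_1-1$ and $u_2\le2u_1$. The second term of (19) is therefore at least $(1-1/u_1)^2/32$.

This lower bound increases with $t$. For $t\le1$, we have $u_1\le2$, and so

$$1-\frac1{u_1}=\frac{t^3}{u_1^2(u_1+1)}\ge\frac{t^3}{12}.$$

For $t\le1/2$, we also have $u_1-u_0\ge u_1/2$, so the first term of (19) is at least $\lambda/(16t)$. Altogether,

$$\mathcal E\ge c\,(t^6+\lambda/t)\ \text{ if }t\le\tfrac12,\qquad \mathcal E\ge c\ \text{ if }t>\tfrac12. \tag{20}$$

Since $\max(t^6,\lambda/t)\ge\lambda^{6/7}$, every radius has $\mathcal E\ge c\lambda^{6/7}$. Comparison with Theorem 5.1 also gives $\varepsilon\ge c\lambda$.

**The true radius.** Lemma 2.1 gives $(u_1^2-1)^2/4\le\delta^2=\lambda$. Thus $u_1\le2$ and $t^3=u_1(u_1^2-1)\le4\sqrt\lambda$. Substituting $t\le2\lambda^{1/6}$ in (20) gives $\mathcal E\ge c\lambda^{5/6}$.

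**Uniform mixing.** A proper arithmetic mixture has score $\sigma+t$ for some $t>0$. Then (19) becomes

$$\mathcal E\ge\frac{\lambda}{4t(1+t)}+\frac{t^2}{16(1+t)(2+t)}\ge c\lambda^{2/3}.$$

At the endpoints, the plug-in policy has $\mathcal E=\infty$, and uniform sampling has $\mathcal E\ge1/16$. □

### A.7 PROPENSITY BOUNDS

Suppose $\Lambda$ and $\hat v$ are bounded. Then $\Lambda^{2/3}(\sigma+k)=\sqrt{\Lambda\hat v}+k\Lambda^{2/3}$ is bounded for each constant $k$. Every score used in our upper bounds is at most $\sigma+k$ for some $k$ that does not depend on $\gamma$. So is every $y$ used in our lower bounds, and $\int y$ is bounded away from zero. In Appendix A.4, the latter holds with probability tending to one, by (12).

For $\gamma$ below a threshold depending on $(P_X,\Lambda,\hat v,\delta)$, all these policies and oracle allocations are therefore at most one. Capping can only raise $\mathcal R^*$, so the upper bounds persist. It leaves the oracle values in the lower bounds unchanged, so these persist as well.

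A floor $\underline\pi<\gamma$ can be enforced by replacing $\pi$ with $(1-\underline\pi/\gamma)\pi+\underline\pi$. This multiplies $\mathcal R$ by at most $(1-\underline\pi/\gamma)^{-1}$. We do not claim exact optimality with a positive floor or an active cap.

## B ADDITIONAL RELATED WORK

**Robust sampling.** The ambiguity set, the criterion $Q_\delta$, and the $\Lambda^{2/3}$ fallback are due to Anonymous (2027), who note the same power in the robust designs of Wiens (2000). Lemma 2.1 only rewrites their optimizer. Li et al. (2025) optimize along prescribed paths, and Ma & Candès (2026) regularize the policy with splines. Aronow & Lopatto (2026) find minimax unbiased strategies when each outcome lies in a known interval. These works optimize nominal or worst-case variance. To our knowledge, the exact oracle-relative solutions in Theorem 3.1, their optimality among sequential procedures, and the exponents $5/6$ and $6/7$ are new.

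**Oracle comparisons.** Minimax regret goes back to Savage (1951), and worst-case efficiency is a standard design criterion (Dette, 1997). Dai et al. (2023), Zhao (2023), and Aznag et al. (2026) compare adaptive allocations with an oracle over finitely many groups, whose variances can be learned. Theorem 4.1 concerns a class in which the only information about the residual risk is the proxy's $L_2$ accuracy. This follows the structure-agnostic viewpoint of Balakrishnan et al. (2023).

**Proof techniques.** Certifying a two-point extremal law by a polynomial inequality is classical in moment problems (Scarf, 1958). Step 1 of Appendix A.4 is in the spirit of Armstrong's (2022) efficiency bounds for sequential experiments. Step 2 randomizes a nuisance function over a fine partition, a device familiar from Robins & Ritov (1997). Here it lowers the oracle's variance while leaving the distribution of the observed data nearly unchanged.
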